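# Linear Classifiers on Contractive Echo State Networks Can Need Ackermannian Training Length

Claude

*Autonomous unpublished manuscript*

## Abstract

An echo state network with contraction constant $L$ mixes geometrically in Wasserstein distance. Singh and Raman deduced that, for Lipschitz features and targets, a trajectory of length $T$ is worth about $(1-L)T$ independent samples. We ask what remains of this principle when the target is a linear classifier of the state, which $O(N)$ independent samples suffice to learn at width $N$. Inputs are fair coin flips, weights are bounded, activations are 1-Lipschitz, arithmetic is exact, and $L\in(0,1)$ is arbitrary. Linear reservoirs need only $O(N^2)$ steps. For every non-affine analytic activation, including tanh, the worst-case training length of the best learner is at least doubly exponential in $N$. For softplus it outgrows every primitive recursive function of $N$. It is nevertheless finite for every analytic activation, whereas for ReLU it is infinite at width three. For bounded Lipschitz observables, the squared Lipschitz constant in the variance bound can be replaced by its logarithm. Tanh networks attain this logarithm when $L\ge1/2$ and the Lipschitz constant is large.

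## 1 Introduction

A reservoir readout is trained on one trajectory, so its data requirement depends on how fast that trajectory explores the stationary law. Singh and Raman [11] control this speed through the contraction constant $L$ and obtain the effective sample size $T_{\mathrm{eff}}\ge(1-L)T$. Their bounds carry Lipschitz constants, and they note that the theory may be conservative for non-Lipschitz features. The simplest such observable is a linear classifier. One might hope that a smooth network with $L=0.01$, driven by a fair coin, supplies nearly independent examples for it. We show that this hope fails by a factor that no primitive recursive function of the width can bound.

**Known results and the remaining gap.** Risk bounds for reservoirs [5] and concentration under Wasserstein contraction [8], including its recent matrix and infinite-memory versions [15, 2], concern Lipschitz statistics. Approximation by finite-memory machines [6] holds in the maximum norm, which thresholding does not preserve. Rates for VC classes are available under $\beta$-mixing [14], but contraction does not imply $\beta$-mixing [11, Appendix C]. Adams and Nobel [1] prove uniform convergence of VC classes along each fixed ergodic process, without a rate. For smooth reservoirs of a given width, we know of no earlier upper bound on the training length for classification, and no lower bound beyond the one for independent data.

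**Related constructions.** We borrow several ideas. Schnoebelen [10] forces long runs of reset counter machines by computing Ackermann's function backwards, and our machine is a variant of his. Benedikt, Duff, Sharad and Worrell [3] enforce the guards of such machines by multiplication in polynomial automata. Approximate multiplication by second differences of an activation appears in [9], and counters stored as differences of two coordinates appear in [13]. Our finiteness proof combines Weierstrass preparation with quantifier elimination, as in [4], and then applies a theorem of van Handel [7]. The new steps are an exact simulation inside arbitrarily contractive smooth networks, its conversion into a statistical lower bound, and a compactness lemma for signs of random analytic functions.

**Our viewpoint: contraction shrinks amplitudes but preserves signs.** A positive signal stays positive however strongly it is damped. A contractive network can therefore run a long computation in the distinction between zero and nonzero. Wasserstein distance hardly registers this computation, but a threshold reads it exactly.

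**The mechanism in brief.** We build a trigger signal that vanishes unless the recent inputs spell a successful run of a machine. Successful runs exist, but all of them are very long. The trigger feeds a register that otherwise decays, and the classifier asks whether this register exceeds its stationary median. The answer is nearly balanced and almost never changes.

**Contributions.** For fair binary inputs, bounded weights and 1-Lipschitz activations, we prove the following.

- **Lipschitz observables.** Let $\Lambda$ be the Lipschitz constant times the state diameter. The variance of a bounded time average is $O(\log\Lambda/((1-L)T))$, in place of $O(\Lambda^2/((1-L)T))$. This is sharp for $L\ge1/2$ and large $\Lambda$ (Theorem 3.1).
- **Lower bounds for all learners.** Worst-case classification needs doubly exponential training length if the activation has a point of nonzero curvature in the bias range. It needs Ackermannian length if the odd part of the activation is also linear and nonzero, as for softplus (Theorems 4.1 and 4.2).
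- **Upper bounds.** The training length is polynomial for linear reservoirs and finite for every analytic activation (Theorems 5.1 and 5.2).

## 2 Setting and Circuit Preliminaries

This section defines the learning problem and the tools behind the lower bounds. Proofs are in Appendix A. The letter $C$ denotes absolute constants.

### 2.1 Reservoirs driven by a fair coin

Let $(U_t)_{t\in\mathbb Z}$ be independent and uniform on $\{0,1\}$. Let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz and act coordinatewise. Fix $R\ge2$. The class $\mathcal R_\phi(N,L)$ consists of the reservoirs of width at most $N$ of the form

$$x_{t+1}=\phi(Wx_t+vU_t+b),\qquad \|W\|_{\mathrm{op}}\le L<1,\qquad \|v\|_\infty,\|b\|_\infty\le R. \tag{1}$$

Each has a compact invariant set $X$ and satisfies Assumption 2.1 of [11]. We write $\kappa=1-L$. Throughout, $(x_t)$ is the stationary solution, obtained as the limit of trajectories started at any fixed state in the remote past. Its law is $\pi$.

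**Assumption 2.1 (Curvature).** *For some $\beta\in[-1,1]$, the activation is $C^2$ near $\beta$ and $\phi''(\beta)\ne0$.*

**Assumption 2.2 (Linear odd part).** *For some $\gamma\neq0$, we have $\phi(z)-\phi(-z)=\gamma z$ for all $z$.*

Every non-affine analytic activation satisfies Assumption 2.1. Softplus, $\phi(z)=\log(1+e^z)$, satisfies both assumptions. So do GELU and SiLU, once halved to make them 1-Lipschitz.

### 2.2 Threshold readouts and training length

A target is a halfspace $H=\{x:w^\top x>\tau\}$, where $w=0$ is allowed. A learner knows the reservoir and sees the inputs, the states $x_1,\dots,x_T$, and their labels $\mathbf 1_H(x_t)$. It may randomize and may return any measurable set $\widehat H$. Its risk is $\mathbb E\,\pi(\widehat H\triangle H)$.

The *training length* $T_\phi(N,L,\varepsilon)$ is the least $T\ge1$ such that every reservoir in $\mathcal R_\phi(N,L)$ admits a learner with risk at most $\varepsilon$ on every halfspace.

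A learner that returns a halfspace consistent with the labels has risk at most

$$\Delta_T:=\mathbb E\sup_{H,H'}\Big|\frac1T\sum_{t=1}^T\mathbf 1_{H\triangle H'}(x_t)-\pi(H\triangle H')\Big|. \tag{2}$$

For $n$ independent samples and a class of VC dimension $V$, the expected uniform deviation is at most $C\sqrt{V/n}$ [12, Theorem 8.3.23]. Hence $CN/\varepsilon^2$ independent draws from $\pi$ would always suffice.

### 2.3 Observables that rarely increase

**Lemma 2.3 (Rare increases obstruct learning).** *Let $a_t$ be a fixed affine function of $x_t$ with $\mathbb P(a_1\ge a_0)\le p$.*

1. *For every $\tau$, the indicator $\mathbf 1\{a_t>\tau\}$ switches in each direction with probability at most $p$ per step, and $\mathbb P(a_0=\tau)\le2p$.*
2. *Let $\tau$ be a median of $a_0$ and let $1\le T\le1/(100p)$. Every learner has risk greater than $1/10$ on one of the targets $\{a>\tau\}$ and $\varnothing$.*

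A rare input symbol would produce such an observable easily. The difficulty is to make $p$ small with a fair coin, a smooth activation and few neurons.

### 2.4 Circuits that compute signs exactly

Under Assumption 2.1, let $\sigma=\operatorname{sgn}\phi''(\beta)$. For $\eta>0$ define

$$m(y,z)=\sigma\big[\phi(\beta+\eta y+\eta z)-\phi(\beta+\eta y)-\phi(\beta+\eta z)+\phi(\beta)\big].$$

A *circuit* has $G$ gates, whose values $g_t\in\mathbb R^G$ are updated simultaneously. Feedback is allowed. There are two kinds of gate.

- A *product gate* takes the value $m(\ell(g_t,U_t),\ell'(g_t,U_t))$ at time $t+1$. Here $\ell,\ell'$ are affine forms with coefficients and constant terms in $\{-1,0,1\}$.
- A *copy gate* takes at time $t+1$ the value that a specified product gate had at time $t$. Copy gates are allowed only under Assumption 2.2.

**Lemma 2.4 (Realization).** *Fix a circuit and $L\in(0,1)$, and put $K=G+2$. For all small $\eta$,*

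$$\operatorname{sgn}m(y,z)=\operatorname{sgn}(yz),\qquad |m(y,z)|\le\frac{|yz|}{2K^2}\qquad(|y|,|z|\le K), \tag{3}$$

*and the gates are affine functions of the state of a reservoir in $\mathcal R_\phi(3G,L)$. Their stationary values lie in $[-1,1]$ and are limits of the values obtained by starting all gates at zero in the remote past.*

**Proposition 2.5 (From triggers to lower bounds).** *Suppose that, for all small $\eta$, a circuit with $G$ gates has a gate $e$ with $e_t\ge0$ almost surely and $0<\mathbb P(e_t>0)\le p$. Then $T_\phi(3G+3,L,1/10)>1/(100p)$ for every $L\in(0,1)$.*

## 3 The Sharp Price of a Lipschitz Constant

We begin inside the setting of [11]. Write $\bar f_T=T^{-1}\sum_{t=1}^Tf(x_t)$. If $\|f\|_{\mathrm{Lip}}\operatorname{diam}(X)\le\Lambda$, then [11, Corollary E.1] gives $\operatorname{Var}(\bar f_T)\le2\Lambda^2/(\kappa T)$. For bounded observables a standard truncation improves this bound, and our first example shows that the improvement is optimal.

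**Theorem 3.1 (Logarithmic dependence is necessary and sufficient).** *Let $\Lambda\ge e$, and consider observables $f:X\to[0,1]$ with $\|f\|_{\mathrm{Lip}}\operatorname{diam}(X)\le\Lambda$.*

1. *Every reservoir (1) and every such $f$ satisfy $\operatorname{Var}(\bar f_T)\le6\log\Lambda/(\kappa T)$.*
2. *If $L\in[1/2,1)$ and $\Lambda\ge\Lambda_0(L)$, there are a tanh reservoir (1) of width at most $C\log(\kappa^{-1}\log\Lambda)$ and such an $f$ with*
$$\operatorname{Var}(\bar f_T)\ge\frac1C\min\Big\{1,\frac{\log\Lambda}{\kappa T}\Big\}\qquad\text{for all }T\ge1.$$

**Toward classification.** A threshold corresponds to $\Lambda=\infty$. The width in part 2 grows with $\Lambda$, however, so a bound in terms of the width alone remains possible. The next two sections show that such a bound exists for analytic activations, and how large it must be.

## 4 Lower Bounds for Threshold Readouts

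### 4.1 Curvature costs a double exponential

By (3), products and sums of nonnegative signals act as exact AND and OR operations. They suffice to build a binary counter that fires only after exponentially many consecutive ones.

**Theorem 4.1 (Doubly exponential training length).** *Under Assumption 2.1, for every $L\in(0,1)$ and $n\ge1$,*

$$T_\phi(24n+3,\,L,\,1/10)>\frac1{100}\,2^{2^n}.$$

For example, some tanh reservoir with 243 neurons and $L=0.01$ needs more than $10^{300}$ training steps. Its contraction certificate gives $T_{\mathrm{eff}}\ge0.99\,T$.

### 4.2 A linear odd part costs Ackermann's function

A copy gate lets a signal skip one application of the nonlinearity. The number of skipped applications then serves as an unbounded integer counter. Define the Ackermann–Péter functions by

$$A_0(n)=n+1,\qquad A_{i+1}(n)=A_i^{\,n+1}(1),$$

where superscripts denote iteration. Each $A_i$ is increasing and satisfies $A_i(n)>n$. The sequence $A_k(0)$ eventually exceeds every primitive recursive function of $k$.

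**Theorem 4.2 (Ackermannian training length).** *Under Assumptions 2.1 and 2.2, for every $L\in(0,1)$ and every power of two $q\ge8$,*

$$T_\phi(12q^2,\,L,\,1/10)>\frac1{100}\exp\big(A_{q-3}(0)/q\big).$$

*In particular, $T_\phi(N,L,1/10)$ eventually exceeds every primitive recursive function of $N$.*

At $q=16$, a softplus reservoir with at most 3072 neurons needs more steps than a tower of $65{,}536$ twos.

**Consequence for ridge readouts.** In both constructions, a trajectory within the stated length has only zero labels with probability at least $0.49$, although $\pi(H)\ge0.48$. Ridge regression of these labels on the constant feature then returns $0$, while its population solution is $\pi(H)/(1+\lambda)$. Thus the ridge guarantee [11, Theorem 5.2] cannot be extended to halfspace labels with constants that are primitive recursive in the width.

## 5 Upper Bounds for Linear and Analytic Activations

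### 5.1 Linear reservoirs

The lower bounds require a nonlinear activation.

**Theorem 5.1 (Polynomial training length).** *For $\phi(z)=z$ and $\varepsilon\in(0,1)$,*

$$T_\phi(N,L,\varepsilon)\le\frac{CN^2\log(4/\kappa)\log(2/\varepsilon)}{\kappa\,\varepsilon^2}.$$

### 5.2 Analytic reservoirs

The real weights of an analytic network of fixed width cannot be tuned to make learning arbitrarily slow.

**Theorem 5.2 (Finite training length).** *If $\phi$ is real analytic, then $\sup_{\mathcal R_\phi(N,L)}\Delta_T\to0$ as $T\to\infty$. Hence $T_\phi(N,L,\varepsilon)<\infty$ for all $N$, $L<1$ and $\varepsilon>0$.*

For softplus, the training length is therefore finite at every width but has no primitive recursive bound. The proof rests on the following lemma, which needs no regularity in $\omega$ beyond measurability.

**Lemma 5.3 (Signs of random analytic germs).** *Let $(\Omega,\mu)$ be a probability space. For each $\omega$, let $g(\cdot,\omega)$ be a real power series converging near $0\in\mathbb R^d$, with coefficients measurable in $\omega$. Every sequence $\theta_n\to0$ has a subsequence along which $\operatorname{sgn}g(\theta_n,\omega)$ is eventually constant for almost every $\omega$.*

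Analyticity cannot simply be dropped from Theorem 5.2.

**Proposition 5.4 (ReLU).** *For $\phi(z)=\max(z,0)$ and every $L\in(0,1)$, we have $T_\phi(3,L,1/10)=\infty$.*

## 6 Conclusion, Limitations, and Outlook

For bounded observables, the Lipschitz constant in the variance bound of [11] can be reduced to a logarithm and no further. For classifiers it can be traded for a function of the width when the activation is analytic. That function is polynomial for linear reservoirs, at least doubly exponential for tanh, and not primitive recursively bounded for softplus.

**Limitations and outlook.** Our hard reservoirs are designed by hand and use extremely small signals in exact arithmetic. They make no claim about randomly drawn reservoirs, and Theorem 3.1 caps the penalty whenever the readout has limited resolution. Theorem 5.2 gives no explicit bound. The true growth rate for tanh remains open, as does an Ackermannian upper bound for softplus. We have not treated leaky updates.

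## A Complete Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.3.** An upward switch requires $a_{t+1}>a_t$, which has probability at most $p$. By stationarity, a downward switch has the same probability as an upward one. The same holds for $\mathbf 1\{a_t\ge\tau\}$. Therefore

$$\mathbb P(a_0=\tau)\le\mathbb P(a_1\ge a_0)+\mathbb P(a_0\ge\tau>a_1)\le2p.$$

For a median $\tau$, the halfspace $H=\{a>\tau\}$ thus satisfies $1/2-2p\le\pi(H)\le1/2$. With probability at least $1/2-pT\ge0.49$, the trajectory starts outside $H$ and does not enter it by time $T$.

On that event the two targets generate the same data. Using the same internal randomness, the learner returns the same set $\widehat H$ for both, and

$$\pi(\widehat H\triangle H)+\pi(\widehat H)\ge\pi(H)\ge0.48.$$

The two risks sum to at least $0.49\cdot0.48>1/5$. □

**Proof of Lemma 2.4.** For small $\eta$ and $|y|,|z|\le K$,

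$$m(y,z)=\eta^2yz\int_0^1\!\!\int_0^1\big|\phi''(\beta+\eta sy+\eta s'z)\big|\,ds\,ds'. \tag{4}$$

The integrand is bounded and bounded away from zero, which gives (3).

Give each product gate three neurons $x^1,x^2,x^3$, with preactivations $\beta+\eta(\ell+\ell')$, $\beta+\eta\ell$ and $\beta+\eta\ell'$. The gate's value is $\sigma(x^1-x^2-x^3+\phi(\beta))$.

Give a copy of the product gate $g^j$ two neurons $x^1,x^2$, with preactivations $\pm\sqrt\eta\,g^j$. By Assumption 2.2, its value is $(x^1-x^2)/(\gamma\sqrt\eta)$.

Substituting these affine expressions into the preactivations gives a recursion of the form (1). Only product gates read copy gates, so every factor $\eta^{-1/2}$ is multiplied by $\eta$. All entries of $W$ and $v$ are therefore $O(\sqrt\eta)$, and each bias is within $O(\sqrt\eta)$ of $\beta$ or $0$. The constraints in (1) hold for small $\eta$.

If all gates lie in $[-1,1]$, then all arguments lie in $[-K,K]$, and (3) keeps the gates in $[-1,1]$. Start at a state where all gates vanish and let the starting time tend to $-\infty$. Contraction gives the last assertion. □

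**Proof of Proposition 2.5.** Add the gate $a_{t+1}=m(a_t+e_t,1)$.

If $a_{t+1}<0$, then (3) and $e_t\ge0$ give $a_t\le2a_{t+1}$. Iterating backwards contradicts boundedness, so $a_t\ge0$.

By ergodicity of the inputs, $e_s>0$ for some $s<t$ almost surely. From then on $a$ is positive, so $a_t>0$. Consequently $a_{t+1}\le a_t/2<a_t$ whenever $e_t=0$. Lemmas 2.3 and 2.4 now apply. □

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** *Part 1.* Coupling two trajectories through common inputs gives $|\mathbb E[f(x_t)\mid x_0]-\pi(f)|\le\min\{1,\Lambda L^t\}$. The same quantity bounds $|\operatorname{Cov}(f(x_0),f(x_t))|$. Its sum over $t\ge0$ is at most

$$\lceil\kappa^{-1}\log\Lambda\rceil+\kappa^{-1}\le3\kappa^{-1}\log\Lambda.$$

The variance is at most $2/T$ times this sum.

*Part 2.* Below, $\zeta\in(0,1)$ denotes constants depending only on $L$, and $n$ is large in terms of $L$. Use $n$ product gates $e^j_{t+1}=m(e^{j-1}_t,U_t)$, with $e^0=1$, and one further neuron

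$$a_{t+1}=\tanh(L^2a_t+\eta e^n_t).$$

All gate arguments lie in $[0,1]$. Apart from the entry $L^2$, each row and column of $W$ has boundedly many nonzero entries, of size $O(\eta)$. We can therefore choose $\eta$ depending only on $L$ so that the constraints in (1) hold. The width is $3n+1$, and we take $X=[-1,1]^{3n+1}$.

The gate $e^n_t$ vanishes unless the last $n$ inputs are ones, an event of probability $p=2^{-n}$. On that event it equals a constant, which is at least $\zeta^n$ by (4). Hence $a_t>0$ almost surely, and $a_{t+1}\le L^2a_t$ when $e^n_t=0$. Lemma 2.3 applies.

Let $\tau$ be a median of $a_0$. The mean waiting time for $n$ consecutive ones is less than $2^{n+1}$. So with probability at least $3/4$, the gate $e^n$ was positive during the last $2^{n+3}$ steps. Since $\tanh(L^2a)\ge L^3a$ for small $a\ge0$, monotonicity gives

$$\tau\ge\zeta^nL^{24\cdot2^n}.$$

Let $f$ be $0$ for $a\le L^2\tau$, be $1$ for $a\ge\tau$, and be affine in between. Since $\log(1/L)\le2\kappa$, for large $n$ we have

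$$\log\big(\|f\|_{\mathrm{Lip}}\operatorname{diam}X\big)\le50\,\kappa\,2^n.$$

Choose the largest $n$ for which the right side is at most $\log\Lambda$.

If $L^2\tau<a_t\le\tau$, then either $e^n_t>0$ or the next step crosses the level $L^2\tau$ downwards. Thus $f(x_t)$ differs from $I_t=\mathbf 1\{a_t>\tau\}$ with probability at most $2p$. By Lemma 2.3,

$$\operatorname{Cov}(I_0,I_t)=\operatorname{Var}(I_0)-\tfrac12\mathbb P(I_0\ne I_t)\ge\tfrac14-4p^2-pt.$$

It follows that $\operatorname{Cov}(f(x_0),f(x_t))\ge1/8$ for $0\le t\le2^n/16$.

Each $f(x_t)$ is an increasing function of the independent inputs. By Harris's inequality, any two such functions have nonnegative covariance. Summing the covariances gives $\operatorname{Var}(\bar f_T)\ge C^{-1}\min\{1,2^n/T\}$. □

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** Consider bits $s_1,\dots,s_n$ and carries $d_2,\dots,d_{n+1}$, with $d_1=1$ fixed. Input $0$ clears all the variable bits. Input $1$ performs simultaneously

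$$s_i'=s_i\oplus d_i,\qquad d_{i+1}'=s_i\wedge d_i\qquad(1\le i\le n).$$

Put $S=\sum_{i=1}^n2^{i-1}s_i+\sum_{i=2}^{n+1}2^{i-1}d_i$. Because $s_i+d_i=s_i'+2d'_{i+1}$, input $1$ gives $S'=S+1-2^nd_{n+1}$. So $d_{n+1}=1$ requires at least $2^n$ ones since the last zero. It does occur along a long enough run of ones, since $S$ is bounded.

Represent each variable bit by a true gate and a false gate. The gate matching the bit is positive and the other is zero. Represent $d_1$ by the constants $1$ and $0$. One update takes two time steps.

1. For each $i$, four product gates multiply one of the two signals of $s_i$ by one of the two signals of $d_i$.
2. For each of the outputs $s_i'$ and $d'_{i+1}$, let $\Sigma^+$ and $\Sigma^-$ be the sums of the products that make it true and false, respectively. Its true gate is $m(\Sigma^+,U)$ and its false gate is $m(\Sigma^-+1-U,1)$, where $U$ is the current input.

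This uses $8n$ gates. They remain nonnegative when started at zero, so their stationary values are nonnegative. By (3), input $0$ installs a valid representation of the cleared counter, and later updates preserve validity.

Each parity class of times therefore runs the counter on every second input, and almost surely it has read a zero in the past. The true gate of $d_{n+1}$ is positive with probability in $(0,2^{-2^n}]$. Apply Proposition 2.5. □

For Theorem 4.2 we use a machine with counters $c_0,\dots,c_{k+1}$ and the following $k+3$ instructions.

- START sets all counters to zero and makes the machine *alive*.
- UP increments $c_0$ and sets all other counters to zero.
- FOLD$_i$, for $0\le i\le k$, simultaneously sets $c_0\leftarrow c_i-1$, sets $c_1,\dots,c_i$ to zero, and increments $c_{i+1}$. It kills the machine unless $c_0\ge1$ and $c_i\ge1$ held beforehand.

A dead machine stays dead until the next START. A live machine has nonnegative counters. The machine *accepts* when it is alive and $c_{k+1}\ge1$.

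**Lemma A.1 (Accepting runs exist and are long).** *Some instruction sequence beginning with START leads to acceptance. Whenever the machine accepts, at least $A_k(0)$ instructions have followed the last START.*

*Proof.* For a live machine define

$$V=A_k^{c_{k+1}}\circ\dots\circ A_1^{c_2}\circ A_0^{c_1}(c_0)\ \ge\ c_0.$$

START sets $V=0$. UP replaces $V$ by $c_0+1\le V+1$. A legal FOLD$_0$ leaves $V$ unchanged.

Consider a legal FOLD$_i$ with $i\ge1$, and let $\Psi=A_k^{c_{k+1}}\circ\dots\circ A_i^{c_{i+1}}$. The old value of $V$ is $\Psi(A_{i-1}^{c_i}(y))$ for some $y\ge c_0\ge1$. The new value is

$$\Psi(A_i(c_i-1))=\Psi(A_{i-1}^{c_i}(1)),$$

which is no larger. So $V$ grows by at most one per instruction. Acceptance implies $V\ge A_k(0)$, which proves the length bound.

For existence, we prove the following by induction on $i$. From $c_0=A_i(n)$ and $c_1=\dots=c_i=0$, legal instructions can replace $c_0$ by $n$ and increment $c_{i+1}$, with no other net change.

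For $i=0$, use FOLD$_0$. For $i\ge1$, we have $c_0=A_{i-1}^{n+1}(1)$. Applying the claim for $i-1$ a total of $n+1$ times gives $c_0=1$ and $c_i=n+1$. Then FOLD$_i$ completes the step.

Finally, use START, then UP $A_k(0)$ times, then the claim with $i=k$ and $n=0$. □

**Proof of Theorem 4.2.** Write $q=2^r$ with $r\ge3$, and put $k=q-3$. Identify the $q$ instructions with the binary words of length $r$. We build a circuit that executes one instruction every $r$ steps.

*Decoder.* Put $D^\varnothing=1$. For each word $u$ of length less than $r$ and each bit $s$, use the gate

$$D^{us}_{t+1}=m\big(D^u_t,\mathbf 1\{U_t=s\}\big).$$

Its second argument is $U_t$ or $1-U_t$. For words of length $r$ this gives

$$D_t^u=\delta\,\mathbf 1\{(U_{t-r},\dots,U_{t-1})=u\},$$

with the same $\delta\in(0,1)$ for every $u$.

Since $\sum_{|u|=r}D^u_t=\delta$, a product gate can apply the map $h(y)=m(y,\delta)$. By (3), $h$ preserves signs, and the numbers $z_j=h^j(1)$ are positive and strictly decreasing.

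*Registers.* A register $Z$ is a sum of $q$ product gates, one per instruction:

$$Z_{t+r}=\sum_{|u|=r}m\big(S^u_{t+r-1},D^u_{t+r-1}\big).$$

Each *source* $S^u$ is a gate or the constant $1$. Since $m(y,0)=0$, we have $Z_{t+r}=h(S^u_{t+r-1})$ for the instruction $u=(U_{t-1},\dots,U_{t+r-2})$. Along each residue class of times modulo $r$, these instructions are independent and uniform.

*Counters.* Represent $c_i$ by two registers $(P_i,Q_i)=(z_j,z_l)$ with $j-l=c_i$. Then $Q_i-P_i$ has the sign of $c_i$.

Attach to each such register $Z$ a chain of $r-1$ gates applying $h$, together with a copy of the $(r-2)$-th gate of the chain. At time $t+r-1$, both

$$Z^\circ=h^{r-2}(Z_t)\qquad\text{and}\qquad Z^+=h^{r-1}(Z_t)$$

are then available as gates. Choose the sources according to what the instruction does to the counter:

| Assignment | Sources for its registers $(P,Q)$ |
|---|---|
| $c_i\leftarrow0$ | $(1,1)$ |
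| $c_i\leftarrow c_i$ | $(P_i^\circ,Q_i^\circ)$ |
| $c_i\leftarrow c_i+1$ | $(P_i^+,Q_i^\circ)$ |
| $c_0\leftarrow c_i-1$ | $(P_i^\circ,Q_i^+)$ |

In every row, the new registers are terms of $(z_j)$ whose indices differ by the assigned value. The first row holds whatever the old registers contain.

*Guards.* One more register $Y$ records whether the machine is alive. Its source is $1$ for START and $h^{r-1}(Y_t)$ for UP. For FOLD$_i$ its source is

$$h^{r-3}\Big(m\big(m(Y,Q_0-P_0),\,h(Q_i-P_i)\big)\Big),$$

with all registers read at time $t$. This expression uses $r$ gates and is available at time $t+r-1$.

If $Y_t=0$, this source is zero. If $Y_t>0$ and the counters are nonnegative, it is positive when $c_0,c_i\ge1$ and zero otherwise. By induction from any START, the counters are represented correctly, and $Y$ is positive when the machine is alive and zero when it is dead. Almost surely, every residue class has a START in its past.

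*Trigger.* Let $e$ be the product gate with arguments $Y$ and $Q_{k+1}-P_{k+1}$. It is nonnegative, and it is positive exactly when the machine accepted at the preceding time. By Lemma A.1, this has positive probability and requires that none of the last $A_k(0)$ instructions be START. Hence

$$0<\mathbb P(e_t>0)\le(1-1/q)^{A_k(0)}\le\exp\big(-A_k(0)/q\big).$$

*Size.* The decoder has $2q-2$ gates. There are fewer than $2q$ counter registers, with $q+r$ gates each. The register $Y$ and its sources use at most $q(r+1)$ gates. Including the trigger, and using $r\le q/2$ and $q\ge8$,

$$G+1\le2q^2+3qr+3q\le4q^2.$$

Proposition 2.5 gives the stated bound.

For general large $N$, take the largest admissible $q$ with $12q^2\le N$. Then $q\ge\sqrt{N/48}$, and the last assertion follows because $T_\phi$ is nondecreasing in $N$. □

### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** Fix $H=\{w^\top x>\tau\}$. Up to an additive constant,

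$$w^\top x_t=\sum_{j\ge0}\alpha_jU_{t-1-j},\qquad \alpha_j=w^\top W^jv.$$

Put $\mu_j=\sup_{i\ge j}|\alpha_i|$ and $\rho_j=\sum_{i\ge j}|\alpha_i|$. We may assume that the width is exactly $N$.

*Relative decay.* Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $W$. Newton interpolation and the Cayley–Hamilton theorem give

$$W^n=\sum_{i=0}^{\min(n,N-1)}s_{n,i}\prod_{l=1}^{i}(W-\lambda_lI).$$

Here $s_{n,i}$ is the sum of all monomials of degree $n-i$ in $\lambda_1,\dots,\lambda_{i+1}$, so $|s_{n,i}|\le\binom niL^{n-i}$. Expanding the products yields

$$|\alpha_{j+n}|\le\mu_j\sum_{i<N}\binom niL^{n-i}2^i\le\mu_j\,(4/\kappa)^N(1-\kappa/2)^n.$$

Let $M=\lceil2\kappa^{-1}(N+2)\log(4/\kappa)\rceil$. Summing over $n\ge M$ gives $\rho_{j+M}\le\mu_j/8$ for every $j$.

*Anticoncentration.* Fix $J\ge1$. Let $\tilde x_t$ be the state with all inputs before the last $JM$ set to zero, and put $\rho=\rho_{JM}$. Then

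$$\{w^\top\tilde x_t>\tau+\rho\}\subseteq\{x_t\in H\}\subseteq\{w^\top\tilde x_t>\tau-\rho\}. \tag{5}$$

We claim that the two outer events differ in probability by at most $2^{-J}$. They coincide if $\rho=0$.

Otherwise, for each $0\le l<J$, the supremum $\mu_{lM}$ is attained at an index in $[lM,(l+1)M)$. These $J$ coefficients decrease in absolute value by factors of at least $8$, and the last has absolute value at least $8\rho$. Their $2^J$ subset sums are therefore separated by at least $\frac67\cdot8\rho>2\rho$. Conditioning on all other inputs proves the claim.

*Uniform convergence.* By (5), each event $\{x_t\in H\triangle H'\}$ lies between two Boolean combinations of four halfspace conditions on $\tilde x_t$, whose probabilities differ by at most $2^{1-J}$. Such combinations have VC dimension at most $CN$. The vectors $\tilde x_t$ are independent and identically distributed along each residue class modulo $JM$. Applying the VC bound to each class and summing gives

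$$\Delta_T\le2^{1-J}+C\sqrt{NJM/T}.$$

Take $J=\lceil\log_2(4/\varepsilon)\rceil$. □

**Proof of Lemma 5.3.** Assign the value zero to a series wherever it fails to converge absolutely. For each $\omega$, this affects only finitely many $n$. We use induction on $d$, the case $d=0$ being trivial. By diagonal extraction, countably many measurable pieces of $\Omega$ can be treated separately. In particular, we may assume that no $g(\cdot,\omega)$ is the zero series.

*Reduction to polynomials.* For each $\omega$, the lowest nonzero homogeneous part of $g$ is nonzero in almost every direction. By Fubini's theorem, one direction works for almost every $\omega$. Take it as the last coordinate axis and write $\theta_n=(\xi_n,y_n)$.

The Weierstrass preparation theorem factors $g$ as a series with nonzero constant term times a monic polynomial $B_\omega(\xi,y)$ in $y$. The coefficients of $B_\omega$ are convergent series in $\xi$. We may assume that its degree does not depend on $\omega$. The Taylor coefficients of $B_\omega$ are then measurable, since each is a rational function of finitely many coefficients of $g$. The first factor has eventually constant sign, so it remains to treat $B_\omega(\xi_n,y_n)$.

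*Stabilizing the roots.* Let $r_{n,j}(\omega)$ be the $j$-th smallest distinct real root of $B_\omega(\xi_n,\cdot)$, or $+\infty$ if there is none. Consider the following data:

- the number of distinct real roots;
- the signs of the polynomial on the intervals they determine;
- for each $j$, whether $r_{n,j}(\omega)<r_{n,j}(\omega')$.

By the Tarski–Seidenberg theorem, these data are determined by the signs of finitely many fixed polynomials in the coefficients of $B_\omega(\xi_n,\cdot)$ and $B_{\omega'}(\xi_n,\cdot)$. Each such polynomial is a random convergent series in $d-1$ variables on $(\Omega^2,\mu^{\otimes2})$, evaluated at $\xi_n$. By induction, after passing to a subsequence, all the data are eventually constant for almost every pair.

*Locating $y_n$.* Fix $j$ and set

$$E_n=\{\omega:r_{n,j}(\omega)<y_n\},\qquad O_n=\{(\omega,\omega'):r_{n,j}(\omega)<r_{n,j}(\omega')\}.$$

Then $(E_n\setminus E_l)\times(E_l\setminus E_n)\subseteq O_n\setminus O_l$. Since $\mathbf 1_{O_n}$ converges almost everywhere,

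$$\mu(E_n\setminus E_l)\,\mu(E_l\setminus E_n)\to0\qquad(n,l\to\infty).$$

Pass to a subsequence on which $\mu(E_n)$ converges. The difference of the two factors then also tends to zero, so both factors do. Thus $\mathbf 1_{E_n}$ is Cauchy in $L^1(\mu)$, and it converges almost everywhere along a further subsequence.

The same argument applies to $\{r_{n,j}\le y_n\}$. Repeat both arguments for the finitely many $j$. The position of $y_n$ relative to all roots is now eventually constant almost everywhere, and hence so is the sign of $B_\omega(\xi_n,y_n)$. □

**Proof of Theorem 5.2.** We use the following result of van Handel [7, Theorem 1.3 and Corollary 1.4]. Let $\mathcal F$ be a uniformly bounded class of measurable functions on a standard Borel space, with a countable subset that is dense for pointwise convergence. Suppose that $\mathcal F$ is totally bounded in $L^1(\mu)$ for every probability measure $\mu$. Then time averages along any stationary ergodic sequence converge almost surely to their means, uniformly over $\mathcal F$.

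It suffices to treat one width at a time. Let $\Omega=\{0,1\}^{\mathbb N}$ be the space of input pasts. Let $\Theta$ be the compact set of parameters $\theta=(W,v,b,w,\tau)$ that satisfy the constraints in (1) together with $\|w\|_\infty,|\tau|\le1$. Every halfspace has such a representation after scaling. Write $x_\theta(\omega)$ for the stationary state with past $\omega$, and put

$$g(\theta,\omega)=w^\top x_\theta(\omega)-\tau,\qquad f_\theta=\mathbf 1\{g(\theta,\cdot)>0\}.$$

*Analyticity.* For fixed $\omega$, the state sequence is the fixed point in $\ell^\infty$ of the map

$$(x_t)_{t\le0}\mapsto\big(\phi(Wx_{t-1}+vU_{t-1}+b)\big)_{t\le0}.$$

This map is jointly analytic in the sequence and the parameters, because $\phi$ has a bounded holomorphic extension near each compact interval. Its derivative in the sequence has norm at most $\|W\|_{\mathrm{op}}<1$. By the analytic implicit function theorem, $g(\cdot,\omega)$ is analytic near $\Theta$. By contraction, $g$ is continuous in $\omega$. Its Taylor coefficients are therefore measurable, being limits of difference quotients.

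*Total boundedness.* Every sequence in $\Theta$ has a convergent subsequence. Apply Lemma 5.3 at its limit. For any $\mu$, the functions $f_{\theta_n}$ converge almost everywhere along a further subsequence, and hence in $L^1(\mu)$. So $\{f_\theta\}$ is totally bounded.

*Separability.* Fix a countable dense subset of $\Theta$. Given $\theta$, rescale $(w,\tau)$ so that $|\tau|<1$. Increase $\tau$ by $1/n$, and choose $\theta_n$ in the countable set within $1/n^2$ of the result. For each $\omega$,

$$g(\theta_n,\omega)=g(\theta,\omega)-1/n+O(1/n^2),$$

so $f_{\theta_n}(\omega)\to f_\theta(\omega)$.

Both properties pass to the class $\mathcal F=\{|f_\theta-f_{\theta'}|:\theta,\theta'\in\Theta\}$. Apply van Handel's result to the stationary ergodic sequence $(U_{t-1},U_{t-2},\dots)$. The uniform deviation over $\mathcal F$ is measurable by the pointwise approximation above, is bounded by one, and tends to zero almost surely. Its expectation therefore tends to zero, and this expectation dominates $\Delta_T$ for every reservoir of the given width. □

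**Proof of Proposition 5.4.** Put $\rho=L/2$ and let $\delta\in(0,1)$. Use the three neurons

$$s_{t+1}=\phi\big(\rho s_t+(1-\rho)U_t\big),\qquad e_{t+1}=\phi\big(\rho(s_t-1+\delta)\big),\qquad a_{t+1}=\phi(\rho a_t+\rho e_t).$$

The recurrent matrix has Frobenius norm $L$. The probability $p=\mathbb P(e_t>0)=\mathbb P(s_0>1-\delta)$ is positive, and it tends to $\mathbb P(s_0=1)=0$ as $\delta\to0$. Almost surely $a_t>0$, and $a_{t+1}=\rho a_t$ when $e_t=0$. Lemma 2.3 gives $T_\phi(3,L,1/10)>1/(100p)$ for every $\delta$. □
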